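# A SHORT PROOF OF CONSISTENCY FOR SELECTED BANDWIDTHS IN ERRORS-IN-VARIABLES REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Otsu and Taylor (2023) showed that the integrated squared error of the deconvolution kernel regression estimator, evaluated at their leave-one-out bandwidth, tends to zero in probability. We give a short, self-contained proof by showing that this error tends to zero uniformly over their search interval. We assume classical measurement error with a known, non-vanishing characteristic function, a response with finite variance, a bounded continuous covariate density that is positive on the compact region of interest, an integrable band-limited kernel, and part of their condition on the search interval. The selection criterion is not analysed, and Jensen's inequality takes the place of empirical process theory. Their other three consistency theorems also follow, each under its original assumptions.

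## 1. Introduction

When a covariate is recorded with noise, a nonparametric regression has to be deconvolved, and the result is sensitive to the bandwidth. A basic requirement of any rule that picks the bandwidth from the data is that the resulting estimator be consistent. We study this requirement in the model

$$Y=m(X)+U,\qquad E[U|X]=0,\qquad W=X+\epsilon. \tag{1}$$

All variables are real, and the data are $n$ independent copies $(Y_j,W_j)$ of $(Y,W)$. The latent covariate $X$ has density $f$. The error $\epsilon$ has a known density $f_\epsilon$ and is independent of $(Y,X)$.

Write $g^{\rm ft}(t)=\int e^{{\rm i}tx}g(x)dx$. For a kernel $K$ and a bandwidth $h$, the estimator of Fan and Truong (1993) is $\hat m=\hat g_1/\hat g_0$, where, for $s=0,1$,

$$\hat g_s(x;h)=\frac1{nh}\sum_{j=1}^nY_j^s\,\mathbb K_h\Big(\frac{x-W_j}{h}\Big),\qquad 
\mathbb K_h(u)=\frac1{2\pi}\int e^{-{\rm i}tu}\frac{K^{\rm ft}(t)}{f_\epsilon^{\rm ft}(t/h)}dt. \tag{2}$$

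Dong, Otsu and Taylor (2023), henceforth DOT, choose $h$ by minimising a leave-one-out criterion over a deterministic interval. Their main theorem states that this choice is consistent in integrated squared error. The proof compares the selected bandwidth with a pilot bandwidth and splits the leading error of the criterion into five terms. These are controlled through a maximal inequality of Chernozhukov, Chetverikov and Kato (2014) and a covering number bound of Kato and Sasaki (2018).

This paper proves the same theorem, under a subset of the same assumptions, from two observations. First, DOT's conditions on the interval make all of its bandwidths consistent simultaneously, so the criterion can be ignored. Second, the stochastic error of $\hat g_s(\cdot;h)$ is an ordinary kernel smoothing of one random function that does not depend on $h$. Young's inequality then handles the numerator and Jensen's inequality handles the denominator, for all bandwidths at once. No discretisation of $x$ or $h$ is needed.

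Several of these ideas have precedents. Proving consistency of a data-driven bandwidth from its size alone is the approach of Devroye and Penrod (1984) and Einmahl and Mason (2005), who treat error-free data. The closest technical work is Lounici and Nickl (2011). Their equation (2.5) factors a deconvolved band-limited wavelet through a spectral cut-off, as we do for the kernel. Their Proposition 1 gives a sup-norm bound of the same order as ours at a fixed resolution, by means of Vapnik–Chervonenkis theory. Our exponential moment calculation is the usual one behind Bernstein's inequality, and its use to bound an expected maximum is standard (Boucheron, Lugosi and Massart, 2013, Chapter 2). Bounding the supremum of a band-limited function by an integral is the idea of Nikol'skii (1951). What we add is the use of a single cut-off for the whole search interval, which lets these elementary tools prove the theorem.

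Covering arguments can also be avoided by taking absolute values inside the Fourier integral, as in Guha Niyogi and Dey (2026, eq. (37)). That bound is too large for some of the intervals that DOT allow; see Section 2.1.

Section 2 states the results for a known error distribution, and Section 3 treats an estimated error distribution and several covariates. Proofs are in the Appendix, where Sections A.1 and A.5 form the complete proof of the main theorem.

## 2. Methodology

Fix a compact set $\mathcal X\subset\mathbb R$. As in DOT, the loss is

$$R_n(h)=\int_{\mathcal X}\{\hat m(x;h)-m(x)\}^2f(x)dx,$$

and the difficulty of deconvolution is measured by $r_\epsilon(a)=\{\inf_{|t|\le 1/a}|f_\epsilon^{\rm ft}(t)|\}^{-1}\ge1$.

### 2.1. Leave-One-Out Approach.

Let $\hat m_j$ be the estimator computed without observation $j$, and let $h_{1,x}$ be a pilot bandwidth. DOT's selector is

$$h^*_{LOO}=\mathop{\rm argmin}_{h\in[L_n,H_n]}\ \frac1{nh_{1,x}}\sum_{j=1}^n\int_{\mathcal X}\{Y_j-\hat m_j(x;h)\}^2\,\mathbb K_{h_{1,x}}\Big(\frac{x-W_j}{h_{1,x}}\Big)dx,$$

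where $L_n$ and $H_n$ are deterministic. We use only the fact that $h^*_{LOO}\in[L_n,H_n]$, together with the following conditions.

**Assumption.**

- **(A):** *The sample is i.i.d. from model (1), $\epsilon$ is independent of $(Y,X)$, $E[Y^2]<\infty$, and $f_\epsilon^{\rm ft}$ has no zeros.*
- **(B):** *$f$ is bounded and continuous, and $\inf_{\mathcal X}f>0$.*
- **(C):** *$K$ is integrable, $\int K(u)du=1$, and $K^{\rm ft}$ vanishes outside $[-1,1]$.*
- **(D):** *$0<L_n\le H_n\to0$ and $(nL_n)^{-1}r_\epsilon^2(L_n)\log(1/L_n)\to0$.*

These conditions follow from DOT's. Their Assumption (1) contains (A), with eight moments in place of two. Their Assumption (2) makes $f$ Lipschitz and bounded away from zero on $\mathcal X$, which gives (B) because a Lipschitz density is bounded. Their Assumption (3) contains (C). Their Assumption (5) requires $L_n\le h_{1,x}\le H_n\to0$ and

$$\frac1{\sqrt nL_n}\max\left\{\frac{r_\epsilon^2(L_n)\log(1/\sqrt{L_n})}{\sqrt n},\ \frac{r_\epsilon(h_{1,x})r_\epsilon(L_n)}{n^{1/4}h_{1,x}},\ \log(1/\sqrt{L_n})\right\}\to0,$$

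and the first entry of the maximum gives (D). We do not need their Assumption (4), which concerns only the pilot bandwidth. Nor do we need smoothness of $m$ or a higher-order kernel.

**Theorem 1.** *Under Assumptions (A)–(D),*

$$\sup_{h\in[L_n,H_n]}R_n(h)\xrightarrow{p}0.$$

*In particular, $R_n(h^*_{LOO})\xrightarrow{p}0$ under Assumptions (1)–(5) of DOT.*

The second statement is DOT's Theorem 1. Its printed heading lists only Assumptions (1)–(4), but its proof invokes (5), which is the only assumption that restricts the search interval. The omission is evidently a misprint, since the statement is false without such a restriction.[^1]

Taking absolute values inside the Fourier integral bounds the stochastic error of $\hat g_0$ by $O_p(n^{-1/2}L_n^{-1}r_\epsilon(L_n))$, and this need not tend to zero. For example, take Laplace errors, so that $r_\epsilon(a)\asymp a^{-2}$, with $L_n=n^{-2/11}$ and $h_{1,x}=H_n=1/\log n$. DOT's Assumptions (4) and (5) hold, yet the bound is of order $n^{1/22}$. This is why our proof uses an exponential moment for the denominator.

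Theorem 1 applies to every rule with values in $[L_n,H_n]$. It therefore gives no ranking of such rules, and we make no claim about the efficiency of $h^*_{LOO}$.

[^1]: Take $X$ standard normal, $\epsilon$ Laplace, $\mathcal X=[-1,1]$, and $Y=m(X)$ for a smooth nonzero $m$ supported in $[0,1]$. Let $h_{1,x}=1/\log n$ and $L_n=H_n=1$. With any of DOT's kernels, their Assumptions (1)–(4) hold and $h^*_{LOO}=1$. Almost surely, $\hat m(\cdot;1)$ converges almost everywhere to $\{K*(mf)\}/(K*f)$, a ratio of real-analytic functions. If this limit equalled $m$ almost everywhere on $\mathcal X$, its numerator would vanish on $[-1,0]$ and hence everywhere, forcing $m=0$. Fatou's lemma therefore gives $\liminf_nR_n(1)>0$ almost surely.

### 2.2. Out-Of-Bag Approach.

DOT's second selector, $h^*_{OOB}$, fits the regression on bootstrap resamples and scores each fit on the observations that its resample omits. The average score is minimised over a deterministic interval $[L_n,H_n]$. Their Assumption (5') on this interval consists of (D) and the requirement that the interval contain a pilot bandwidth. The next result thus contains their Theorem 2.

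**Theorem 2.** *Under Assumptions (A)–(D), $R_n(h^*_{OOB})\xrightarrow{p}0$.*

## 3. Generalizations

### 3.1. Unknown Measurement Error.

Suppose now that $f_\epsilon$ is unknown, but that copies $\epsilon_1^r,\dots,\epsilon_n^r$ of $\epsilon$ are available, for instance from repeated measurements. Following DOT, replace $f_\epsilon^{\rm ft}$ in (2) by

$$\hat f_\epsilon^{\rm ft}(t)=\Big|\frac1n\sum_{j=1}^n\cos(t\epsilon_j^r)\Big|.$$

Denote the resulting estimator by $\check m=\check g_1/\check g_0$ and its loss by $R_{n,r}(h)$.

**Assumption.**

- **(D'):** *$0<L_n\le H_n\to0$ and $n^{-1/2}L_n^{-1}r_\epsilon^2(L_n)\to0$.*
- **(E):** *$f_\epsilon^{\rm ft}$ is real, $E[\epsilon^2]<\infty$, and the $\epsilon_j^r$ are i.i.d. with the law of $\epsilon$.*

The $\epsilon^r_j$ may depend on the regression sample. DOT's Assumptions (5'') and (6) imply (D') and (E), respectively, so the following result contains their Theorem 3.

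**Theorem 3.** *Under Assumptions (A)–(C), (D') and (E), $\sup_{h\in[L_n,H_n]}R_{n,r}(h)\xrightarrow{p}0$.*

### 3.2. Multivariate Regression.

Let $X$, $W$ and $\epsilon$ take values in $\mathbb R^D$, and let $\mathcal X\subset\mathbb R^D$ be compact. For $h=(h_1,\dots,h_D)$, use in (2) the product of the $D$ coordinatewise deconvolution kernels, with normalisation $nh_1\cdots h_D$. Denote the loss by $R_{n,m}(h)$ and the search region by $\mathcal H_n=\prod_d[L_{n,d},H_{n,d}]$.

**Assumption.**

- **(A''):** *Assumption (A) holds in $\mathbb R^D$, and the coordinates of $\epsilon$ are independent.*
- **(D''):** *$0<L_{n,d}\le H_{n,d}\to0$ for each $d$, and $(nL)^{-1}r^2\log(1/L)\to0$, where $L=\prod_dL_{n,d}$ and $r=\prod_dr_{\epsilon_d}(L_{n,d})$.*

DOT's multivariate assumptions imply these conditions, as well as (B) and (C), in the same way as in Section 2.1. The following result therefore contains their Theorem 4.

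**Theorem 4.** *Under Assumptions (A''), (B), (C) and (D''), $\sup_{h\in\mathcal H_n}R_{n,m}(h)\xrightarrow{p}0$.*

## Appendix A. Mathematical proofs

Norms $\|\cdot\|_q$ refer to Lebesgue measure on the whole space, and $*$ denotes convolution. Put $g_0=f$, $g_1=mf$, $k_h(u)=K(u/h)/h$, and

$$b=\|f\|_\infty,\quad \kappa=\|K\|_1,\quad L=L_n,\quad r=r_\epsilon(L),\quad v=\frac{r^2}{nL},\quad \ell=\log\frac1L.$$

Assumption (D) gives $\ell\to\infty$ and $v\ell\to0$.

### A.1. Proof of Theorem 1.

With $h$ ranging over $[L_n,H_n]$, define

$$A_n=\sup_h\sup_{x\in\mathcal X}|\hat g_0(x;h)-g_0(x)|,\qquad B_n^2=\sup_h\int_{\mathcal X}\{\hat g_1(x;h)-g_1(x)\}^2dx.$$

Let $c=\inf_{\mathcal X}f$. On the event $A_n\le c/2$, we have $\hat g_0\ge c/2$ on $\mathcal X$ for every such $h$. Since

$$\hat m-m=\frac{(\hat g_1-g_1)-m(\hat g_0-g_0)}{\hat g_0}$$

and $\int m^2f\le E[Y^2]$, on that event

$$\sup_hR_n(h)\le\frac8{c^2}\big(bB_n^2+E[Y^2]A_n^2\big). \tag{3}$$

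It remains to show that $A_n$ and $B_n$ tend to zero in probability.

Write $\hat g_s-g_s=(\hat g_s-k_h*g_s)+(k_h*g_s-g_s)$. By Lemma 1 in Section A.5, the first term contributes $O_p(\sqrt{v\ell})$ to $A_n$ and $O_p(\sqrt v)$ to $B_n$. For the second term, let $\|\cdot\|$ be the supremum over $\mathcal X$ when $s=0$ and the $L^2$ norm when $s=1$. Then

$$\|k_h*g_s-g_s\|\le\int|K(u)|\,\|g_s(\cdot-hu)-g_s\|\,du\longrightarrow0\qquad\text{as }h\to0 \tag{4}$$

by dominated convergence. For $s=0$ this uses that $f$ is bounded and continuous and that $\mathcal X$ is compact. For $s=1$ it uses $\|g_1\|_2^2\le bE[Y^2]$ and the continuity of translation in $L^2$. Since $H_n\to0$, we obtain $A_n,B_n\xrightarrow{p}0$, and (3) gives the first statement. The second follows from $h^*_{LOO}\in[L_n,H_n]$. $\square$

### A.2. Proof of Theorem 2.

Since $h^*_{OOB}\in[L_n,H_n]$, Theorem 1 applies. $\square$

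### A.3. Proof of Theorem 3.

Let $\delta_n=n^{-1/2}L^{-1}r^2\to0$. As $\ell\le1/L$ and $r\ge1$, we have $v\ell\le\delta_n^2$, so (D) holds.

The function $f_\epsilon^{\rm ft}$ is positive, because it is real and continuous, has no zeros, and equals one at the origin. Hence $|\hat f_\epsilon^{\rm ft}-f_\epsilon^{\rm ft}|\le|\eta|$, where

$$\eta(t)=\frac1n\sum_{j=1}^n\cos(t\epsilon_j^r)-E[\cos(t\epsilon)].$$

Variance bounds give $E|\eta(t)|\le n^{-1/2}$ and $E|\eta'(t)|\le(E[\epsilon^2]/n)^{1/2}$. Since $\eta$ is even and $\eta(0)=0$,

$$r\sup_{|t|\le1/L}|\eta(t)|\le r\int_0^{1/L}|\eta'(t)|dt=O_p(\delta_n).$$

Thus, with probability tending to one, $\hat f_\epsilon^{\rm ft}\ge1/(2r)$ and $|1/\hat f_\epsilon^{\rm ft}-1/f_\epsilon^{\rm ft}|\le2r^2|\eta|$ throughout $[-1/L,1/L]$. On this event, (2) and $|K^{\rm ft}|\le\kappa$ give, for $s=0,1$,

$$\sup_{h\ge L}\|\check g_s(\cdot;h)-\hat g_s(\cdot;h)\|_\infty\le\frac{\kappa r^2}{\pi}\Big(\frac1n\sum_{j=1}^n|Y_j|^s\Big)\int_{-1/L}^{1/L}|\eta(t)|dt=O_p(\delta_n).$$

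As $\mathcal X$ is compact, $A_n$ and $B_n$ still tend to zero in probability when $\check g_s$ replaces $\hat g_s$. Inequality (3), applied to $\check m$, completes the proof. $\square$

### A.4. Proof of Theorem 4.

Take $L$ and $r$ as in (D''), and put $\kappa=\|K\|_1^D$ and $k_h(u)=\prod_dk_{h_d}(u_d)$. In the proof of Lemma 1, let $Q(u)=\prod_dQ_d(u_d)$, where $Q_d$ is defined by (6) from $\epsilon_d$ and $L_{n,d}$.

The factorisation through $Q$ holds coordinate by coordinate. So does the cancellation of the measurement error, because the coordinates of $\epsilon$ are independent. This gives (7) for $h\in\mathcal H_n$. The coordinatewise norm bounds multiply to give (8).

Steps 2 and 3 of that proof use only (7), (8) and the bound $b$ on the density of $W$, so they apply unchanged. Section A.1 applies as well, with $hu$ in (4) read as $(h_1u_1,\dots,h_Du_D)$. $\square$

### A.5. Lemma.

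**Lemma 1.** *Suppose that Assumptions (A)–(C) hold, $\ell\ge1$, and $v\ell\le1$. Then*

$$E\sup_{h\ge L}\|\hat g_1(\cdot;h)-k_h*g_1\|_2^2\le\kappa^2E[Y^2]\,v,\qquad
E\sup_{h\ge L}\|\hat g_0(\cdot;h)-k_h*g_0\|_\infty\le\kappa(b+3)\sqrt{v\ell}.$$

*Proof. Step 1: one random function for all bandwidths.* A change of variables in (2) gives

$$\frac1h\mathbb K_h\Big(\frac uh\Big)=\frac1{2\pi}\int e^{-{\rm i}tu}\frac{K^{\rm ft}(th)}{f_\epsilon^{\rm ft}(t)}dt. \tag{5}$$

Put $u=x-W$ and take the expectation given $(Y,X)$. The factor $E[e^{{\rm i}t\epsilon}]$ cancels the denominator, and Fourier inversion leaves $k_h(x-X)$. Hence $E[\hat g_s(\cdot;h)]=k_h*g_s$.

Define the real-valued functions

$$Q(u)=\frac1{2\pi}\int_{-1/L}^{1/L}\frac{e^{-{\rm i}tu}}{f_\epsilon^{\rm ft}(t)}dt,\qquad
Z_s(x)=\frac1n\sum_{j=1}^n\big\{Y_j^sQ(x-W_j)-E[Y^sQ(x-W)]\big\}. \tag{6}$$

For $h\ge L$, the integrand in (5) vanishes when $|t|>1/L$, so by Fubini's theorem (5) equals $(k_h*Q)(u)$. Therefore

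$$\hat g_s(\cdot;h)-k_h*g_s=k_h*Z_s\qquad\text{for all }h\ge L. \tag{7}$$

Fourier inversion gives $\|k_h\|_\infty\le\kappa/(\pi h)$. The definition of $Q$ gives $\|Q\|_\infty\le r/(\pi L)$, and Plancherel's identity gives $\|Q\|_2^2\le r^2/(\pi L)$. As $r\ge1$, for $h\ge L$ we have

$$\|k_h\|_1=\kappa,\qquad\|k_h\|_\infty\le\kappa/L,\qquad2\|Q\|_\infty\le nv,\qquad\|Q\|_2^2\le nv. \tag{8}$$

*Step 2: the numerator.* By independence, $E[Z_s^2(x)]\le n^{-1}E[Y^{2s}Q^2(x-W)]$. Integrating over $x$ gives

$$E\|Z_s\|_2^2\le E[Y^{2s}]\,v. \tag{9}$$

The first assertion follows from (7), (9) and Young's inequality $\|k_h*Z_1\|_2\le\kappa\|Z_1\|_2$.

*Step 3: the denominator.* Let $S=\kappa^{-1}\sup_{h\ge L}\|k_h*Z_0\|_\infty$ and $\lambda=\sqrt{\ell/v}$. Apply Jensen's inequality to the even, convex, nonnegative function $\cosh-1$ and the probability density $u\mapsto|k_h(x-u)|/\kappa$. This density is at most $1/L$ by (8), whatever $x$ and $h\ge L$ may be. Hence

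$$\cosh(\lambda S)-1\le\frac1L\int\{\cosh(\lambda Z_0(u))-1\}du. \tag{10}$$

Fix $u$ and put $\sigma^2(u)=E[Z_0^2(u)]$. The density $f*f_\epsilon$ of $W$ is at most $b$, so $\sigma^2(u)\le b\|Q\|_2^2/n\le bv$. By (8), $\lambda Z_0(u)$ is a sum of independent centred variables $\xi_j$ with $|\xi_j|\le\lambda v=\sqrt{v\ell}\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $E[e^{\pm\xi_j}]\le e^{E[\xi_j^2]}$. Multiplying over $j$ and using $e^a-1\le ae^a$ gives

$$E[\cosh(\lambda Z_0(u))]-1\le e^{\lambda^2\sigma^2(u)}-1\le\lambda^2\sigma^2(u)\,e^{b\ell}.$$

Now take expectations in (10). Using $\int\sigma^2\le v$ from (9), $\lambda^2v=\ell$, and $1/L=e^\ell$, we obtain

$$E[\cosh(\lambda S)]\le1+\ell e^{(b+1)\ell}\le e^{(b+2)\ell}.$$

Since $\ell\ge1$, Jensen's inequality gives $e^{\lambda E[S]}\le2E[\cosh(\lambda S)]\le e^{(b+3)\ell}$. Thus $E[S]\le(b+3)\sqrt{v\ell}$, which by (7) is the second assertion. $\square$
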